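# Analogical Reasoning without Oversampling: Finite-Time Guarantees for Layer-Wise and End-to-End Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Yan and Zhang (2026) proved that a one-block transformer learns to transfer an attribute between entities that share a property. For $N$ entity pairs, and with the width and output scale fixed, their theorem requires layer-wise training, similarity premises repeated $\kappa\gtrsim N^{1/5}$ times, and dimension $d\gtrsim\kappa N^3$. They leave small $\kappa$ open. We settle this case in the same model for large $N$. First, layer-wise training reaches zero test error in polynomial time for every $\kappa\ge1$ of at most polynomial size. Dimension $\tilde O(N)$ suffices, which is optimal up to logarithms. Second, gradient descent on all parameters simultaneously does the same for every constant $\kappa\ge1$, from a standard-scale Gaussian initialization in dimension $\tilde O(N^{3/2})$. Both results bound the test margin at every iterate of a polynomial time window. They also separate the two algorithms. At $\kappa=1$, the cosine between analogous entities tends to $1/\sqrt2$ under layer-wise training and to $1$ under end-to-end training.

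## 1. Introduction

A language model that has learned a few facts often answers questions that none of those facts addresses. Analogy is a simple instance. If two entities share one property (the *similarity premise*) and one of them has a second property (the *attribution premise*), the model may assign the second property to the other.

Xu et al. (2026) explain this behavior by *feature resemblance*: training gives the two entities nearly identical representations. Their main theorem obtains the resemblance by training the layers one after another and by making similarity premises far more frequent than attribution premises. Their experiments succeed without either device, and their Remark 2 leaves open a polynomial-time guarantee for comparable frequencies. This raises the question:

*Does ordinary gradient descent on equally frequent premises learn analogies in polynomial time?*

We show that it does, by comparing margins.

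> **Margin transfer.** The margin on an unseen conclusion is at least the margin on its attribution premise minus a deficit. The model analogizes once the premise margin exceeds the deficit, even if the two representations differ.

The deficit depends on the algorithm. Let $\tau$ be normalized training time, and let $\kappa$ be the relative frequency of similarity premises.

- **Layer-wise training.** The deficit is at most $\log(N\tau)/(\kappa^2+1)+O(1)$, while the premise margin grows at least like $\log\tau$.
- **End-to-end training.** The deficit stays below $(\frac12+o(1))\log N$ throughout any polynomial horizon.

With the width $m$ and output scale $\lambda$ fixed, the guarantees compare as follows.

| Result | Training | Frequency $\kappa$ | Sufficient $d$ | Zero test error at |
|---|---|---|---|---|
| Xu et al., Theorem 1 | layer-wise | $\gtrsim N^{1/5}$ | $O(\kappa N^3)$ | some iterate |
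| Theorem 1 | layer-wise | from $1$ to $\mathrm{poly}(N)$ | $\tilde O(N)$ | all iterates in a window |
| Theorem 2 | end-to-end | any constant $\ge1$ | $\tilde O(N^{3/2})$ | all iterates in a window |

### 1.1 Related work

**Out-of-context reasoning.** The task, the model and the layer-wise algorithm are those of Xu et al. (2026), as is the observation that a shared label gives two entities a common gradient component. Huang et al. (2025) study a closely related task. With attention fixed, they show that the nuclear-norm max-margin solution generalizes, and they connect it to training through asymptotic implicit bias (Lyu and Li, 2020). They leave the dynamics of the factorized model with trainable attention to future work. Lin et al. (2025) and Ma et al. (2026) apply the same approach to two-hop and reversal tasks. These max-margin analyses give no iteration bound.

**Dynamics of factorized models.** Structured initializations that reduce training to a few equations appear in Saxe et al. (2014) and, for cross-entropy, in Garrod et al. (2025). Chizat et al. (2022) compare wide linear networks with their infinite-width limit. We use both ideas, with a comparison that remains accurate as the vocabulary and horizon grow. We also use early spectral alignment (Stöger and Soltanolkotabi, 2021), balancedness (Du et al., 2018), a comparator argument for logistic regression (Ji and Telgarsky, 2019), and positivity in cooperative systems (Smith, 1995).

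**Notation.** Fix any $K\ge4$ and put $L=\log N$. The letter $C$ denotes constants depending only on $K$, which may change between occurrences. The constant $C_0=C_0(K)$ is chosen sufficiently large compared with all of them, and then $N\ge N_0(K)$. The symbol $o(1)$ refers to $N\to\infty$, uniformly in all indices and times. The notation $\tilde O$ hides powers of $L$. Unmarked matrix norms are Frobenius norms.

## 2. Analogical Reasoning: Data and Evaluation

The tokens $a_1,a_1',\dots,a_N,a_N',r_1,r_2$ are arbitrary orthonormal vectors in $\mathbb R^d$. The labels $b_1,c_1,\dots,b_N,c_N\in[d]$ are distinct.

**Training dataset (premises).** Each index $i\in[N]$ has prompts of three types:
$$
\text{1: }[a_i\ r_1]\mapsto b_i,\qquad \text{2: }[a_i'\ r_1]\mapsto b_i,\qquad \text{3: }[a_i'\ r_2]\mapsto c_i .
$$
Their multiplicities are $w_1=w_2=\kappa$ and $w_3=1$, so there are $n=(2\kappa+1)N$ samples.

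**Test dataset (conclusions).** The set $\mathcal A$ consists of $[a_i\ r_2]\mapsto c_i$ for $i\in[N]$.

## 3. Setup

### 3.1 The transformer block

For a prompt $x=[a\ r]\in\mathbb R^{d\times2}$ and a class $k\in[d]$, the logit is
$$
f_k(x)=\frac\lambda m\sum_{l=1}^m\Big\langle \mathbf w_{k,l},\ \mathbf V x\,\mathrm{softmax}\big(x^\top\mathbf Zr/\sqrt d\big)\Big\rangle .
$$
The parameters are $\mathbf Z,\mathbf V\in\mathbb R^{d\times d}$ and $\mathbf W=(\mathbf w_{k,l})$.

### 3.2 Loss functions

The training loss $\mathcal L$ is the mean cross-entropy over the $n$ samples. A prompt $x$ with label $y$ has margin $\mathrm{mar}(x)=f_y(x)-\max_{k\ne y}f_k(x)$. Put $\mathrm{mar}_{\mathcal A}=\min_{x\in\mathcal A}\mathrm{mar}(x)$. The test error is zero whenever $\mathrm{mar}_{\mathcal A}>0$.

### 3.3 Initialization

All parameter entries start as independent $\mathcal N(0,\sigma_0^2)$ variables. For a learning rate $\eta$, define
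$$
\mu=\frac{\lambda}{\sqrt m},\qquad \epsilon^2=\frac{\mu d\sigma_0^2}{2},\qquad h=\frac{\eta\mu}{2n}.
$$
For fixed $m$ and $\lambda$, the standard scale $\sigma_0\asymp d^{-1/2}$ corresponds to $\epsilon\asymp1$.

## 4. Layer-Wise Training for Analogical Reasoning

### 4.1 Training algorithm

**Stage 1** takes $T_1$ gradient steps on $(\mathbf Z,\mathbf V)$. **Stage 2** takes gradient steps on $\mathbf W$ alone. Put $\rho=\kappa\epsilon hT_1$, and let $\tau=h\rho^2(t-T_1)$ at iteration $t\ge T_1$.

**Condition 1.**

1. $1\le\kappa\le N^K$ and $NL^{C_0}\le d\le N^K$.
2. $L^{C_0}\sqrt N\,\epsilon\le\rho\le L^{-C_0}\min\{(\epsilon\sqrt N)^{-1},\ \sqrt{\mu d}\,N^{-5/4}\}$.
3. $\eta\le(C_0\mu\rho^2N)^{-1}$.

### 4.2 Main result

**Theorem 1 (Layer-wise training).** Under Condition 1, the following hold with probability at least $1-N^{-K}$.

- Some iterate with $\tau\le NL^C$ has $\mathcal L\le0.01/(\kappa N)$ and zero test error.
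- Every iterate with $NL^C\le\tau\le N^K$ satisfies
$$
\mathcal L\le\frac{L^C}{\kappa\tau},\qquad
\mathrm{mar}_{\mathcal A}\ge\frac{\kappa^2}{\kappa^2+1}\log\tau-\frac{\kappa^2+2}{\kappa^2+1}L-C\log L .
$$
In particular, the test error is zero from time $\tilde O(N^{1+2/\kappa^2})$ until time $N^K$.

At the largest allowed learning rate, the first conclusion takes $\tilde O(\kappa N^3)$ steps of Stage 2. The dimension is optimal up to logarithms, because orthonormal tokens require $d\ge2N+2$.

The next proposition shows that success does not require a cosine near one. It also shows that the coefficient of $\log\tau$ is sharp.

**Proposition 1 (Partial resemblance).** On the event of Theorem 1, for every $i$,
$$
\cos\big(\mathbf V^{(T_1)}a_i,\mathbf V^{(T_1)}a_i'\big)=\frac{\kappa}{\sqrt{\kappa^2+1}}+o(1).
$$
If $\kappa\le L^2$, then $\mathrm{mar}_{\mathcal A}\le\frac{\kappa^2}{\kappa^2+1}\log(N\tau)+C$ for $1\le\tau\le N^K$.

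**Remark 1 (On the conditions).** Fix $m$ and $\lambda$. The initialization and Stage-1 length of Xu et al. give $\epsilon\lesssim L/N$ and $\rho\asymp L$, with $d\gtrsim N^3$. Items 1 and 2 therefore cover their choices when $N$ is large and $d,\kappa$ are polynomial in $N$. In near-linear dimension one can take $\rho\asymp N^{-1}$, $\epsilon\asymp N^{-2}$ and $T_1\asymp N$. Item 3 replaces their learning-rate condition by the inverse-smoothness bound for Stage 2.

## 5. End-to-End Training for Analogical Reasoning

### 5.1 Training algorithm

Every step updates $(\mathbf Z,\mathbf V,\mathbf W)$ simultaneously by gradient descent on $\mathcal L$, with a single learning rate $\eta$. Here $\tau=ht$.

**Condition 2.**

1. $1\le\kappa\le K$, $\ d\le N^K$, and $\min\{d,\mu d\}\ge N^{3/2}L^{C_0}$.
2. $L^{-K}\le\epsilon\le K$.
3. $h\le N^{-C_0}$.

### 5.2 Main result

**Theorem 2 (End-to-end training).** Under Condition 2, the following hold with probability at least $1-N^{-K}$.

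- Some iterate with $\tau\le NL^C$ has $\mathcal L\le0.01/(\kappa N)$ and zero test error.
- Every iterate with $NL^C\le\tau\le N^K$ satisfies
$$
\mathcal L\le\frac{L^C}{\kappa\tau},\qquad \mathrm{mar}_{\mathcal A}\ge\log\tau-\big(\tfrac32+o(1)\big)L .
$$
In particular, the test error is zero from time $N^{3/2+o(1)}$ until time $N^K$.

With $h=N^{-C_0}$, the iteration count is polynomial. The coefficient of $\log\tau$ is now $1$, whereas layer-wise training attains only $1/2$ at $\kappa=1$. The reason is that analogous entities now align.

**Proposition 2 (Full resemblance).** On the event of Theorem 2, for every $i$ and $L\le\tau\le N^K$,
$$
\cos(\mathbf Va_i,\mathbf Va_i')=1-o(1),\qquad
\mathrm{mar}([a_i\ r_2])\ge\mathrm{mar}([a_i'\ r_2])-\big(\tfrac12+o(1)\big)L .
$$

## 6. Conclusion

In this model, polynomial-time analogical reasoning requires neither oversampling nor a layer-wise schedule. Our results concern large $N$ and polynomial horizons. For end-to-end training we have not optimized the step size. We leave open near-linear dimension, growing $\kappa$, and initializations as small as those allowed in Theorem 1.

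## References

- Chizat, L., Colombo, M., Fernández-Real, X., Figalli, A. (2022). Infinite-width limit of deep linear neural networks. arXiv:2211.16980.
- Du, S., Hu, W., Lee, J. (2018). Algorithmic regularization in learning deep homogeneous models. NeurIPS.
- Garrod, C., Keating, J., Thrampoulidis, C. (2025). Diagonalizing the softmax: Hadamard initialization for tractable cross-entropy dynamics. arXiv:2512.04006.
- Huang, Y., et al. (2025). Generalization or hallucination? Understanding out-of-context reasoning in transformers. arXiv:2506.10887.
- Ji, Z., Telgarsky, M. (2019). The implicit bias of gradient descent on nonseparable data. COLT.
- Lin, P., Chen, Z.-A., Xu, Z.-Q. J. (2025). Unveiling the mechanisms of multi-hop reasoning in transformers via identity bridge. arXiv:2509.24653.
- Lyu, K., Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. ICLR.
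- Ma, X., Huang, Y., Zhu, H., Sojoudi, S. (2026). Breaking the reversal curse in autoregressive language models via identity bridge. arXiv:2602.02470.
- Saxe, A., McClelland, J., Ganguli, S. (2014). Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR.
- Smith, H. (1995). *Monotone Dynamical Systems*. AMS.
- Stöger, D., Soltanolkotabi, M. (2021). Small random initialization is akin to spectral learning. NeurIPS.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. arXiv:1011.3027.
- Xu, R., Yan, W., Zhang, Y.-J. A. (2026). Feature resemblance: Towards a theoretical understanding of analogical reasoning in transformers. ICML; arXiv:2603.05143.

## A. Proof Roadmap and Gradient Computations

### A.1 Proof roadmap

For each algorithm we construct a reference trajectory that is symmetric in the index $i$, and we bound its margin deficit. We then embed it in $\mathbb R^d$ using the actual initialization. Convexity of cross-entropy in the logits keeps the actual trajectory close to the embedded one. Appendices C and D carry this out for the two algorithms, and Appendix E deduces both theorems.

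### A.2 Gradient computation

Put $u_k=\sqrt{\mu/(2m)}\sum_l\mathbf w_{k,l}$, and $v_a=\sqrt{\mu/2}\,\mathbf Va$ for each token $a$, including the relations. Collect these columns in $U$ and $V$, and let $\theta=[U\ V]$. Then $\theta_0=\epsilon\Omega$, where $\Omega\in\mathbb R^{d\times(d+2N+2)}$ has independent $\mathcal N(0,1/d)$ entries.

For $x=[a\ r]$, put $z_x=a^\top\mathbf Zr/\sqrt d$, $z_r=r^\top\mathbf Zr/\sqrt d$ and $\zeta_x=\tanh((z_x-z_r)/2)$. Then
$$
f_k(x)=\langle u_k,\ (1+\zeta_x)v_a+(1-\zeta_x)v_r\rangle .
$$
Let $B$ and $B'$ have columns $e_a+e_r$ and $\zeta_x(e_a-e_r)$, indexed by the $3N$ training prompts. The training logits are $f=U^\top V(B+B')$.

Let $p_x$ be the softmax of $f(x)$, and let the residual matrix $g$ have columns $g_x=w_x(e_{y_x}-p_x)$. Each block, when trained, takes gradient steps of size $h$ on $F=n\mathcal L$:
$$
U^+=U+hV(B+B')g^\top,\qquad V^+=V+hUg(B+B')^\top. \tag{1}
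$$
The matrices $ar^\top$ and $rr^\top$ are orthonormal. Hence $z_x$ and $z_r$ take gradient steps of size $2h/(\mu d)$ on $F$, and
$$
|z_x^+-z_x|\le\frac h{\mu d}\big|\langle g_x,U^\top(v_a-v_r)\rangle\big|,\qquad |z_r^+-z_r|\le\sum_{x\ni r}|z_x^+-z_x|. \tag{2}
$$
For a test prompt, $z_x$ never changes.

## B. Useful Lemmas and Preliminaries

Write $\mathsf a,\mathsf b,\mathsf a',\mathsf c$ for the four families of $N$ entities or labels. Write $\mathsf o$ for the family of $d_0=d-2N\ge N$ unused labels. Each family $\mathsf p$ has an indicator $\mathbf 1_{\mathsf p}\in\mathbb R^{d+2N+2}$. For $s\in\mathbb R^4$, indexed in the order $(\mathsf a,\mathsf b,\mathsf a',\mathsf c)$, define the *centered* vector
$$
s^{[i]}=\sum_{\mathsf p}s_{\mathsf p}\big(e_{\mathsf p,i}-\mathbf 1_{\mathsf p}/N\big).
$$
Thus $\langle s^{[i]},\tilde s^{[j]}\rangle=\langle s,\tilde s\rangle(\delta_{ij}-1/N)$.

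**Lemma 1 (Initialization).** With probability at least $1-N^{-K}$:

1. $\|\Omega\|_{\rm op}\le C$, and all initial $|z_x|,|z_r|$ are at most $C\sigma_0\sqrt{L/d}$.
2. On the coordinates outside $\mathsf o$, $\Omega$ preserves inner products of unit vectors up to $C\sqrt{N/d}$.
3. It preserves them up to $C\sqrt{L/d}$ on every subspace spanned by the five indicators, $e_{r_1}$, $e_{r_2}$, and eight further coordinate vectors.

*Proof.* The singular values of a standard Gaussian $d\times k$ matrix lie in $[\sqrt d-\sqrt k-s,\sqrt d+\sqrt k+s]$ with probability at least $1-2e^{-s^2/2}$ (Vershynin, 2012, Corollary 5.35). Take $s=C\sqrt L$ and a union bound over at most $N^{9K}$ subspaces. The scores $z_x,z_r$ have law $\mathcal N(0,\sigma_0^2/d)$. ∎

Everything below is deterministic on this event.

Call an array of training logits *symmetric* if
$$
f^*_{kx}=\bar f_{j\mathsf p}+M_{\mathsf{pe}}\big(\mathbb 1[k\text{ has index }i]-1/N\big),\qquad M_{\mathsf{oe}}=0 .
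$$
Here $k\in\mathsf p$, and $x$ has type $j$, index $i$ and entity family $\mathsf e$. Let $p^*,g^*$ be the corresponding probabilities and residuals. Let $q_j$ be the probability that a type-$j$ prompt assigns outside the family of its label. Define
$$
(m_1,m_2,m_3)=(M_{\mathsf{ba}},M_{\mathsf{ba}'},M_{\mathsf{ca}'}),\qquad \gamma_j=\frac{w_jN}{e^{m_j}+N-1},
$$
$$
q=\sum_jw_jq_j,\qquad E=\frac1N\sum_xw_x(1-p^*_{y_xx}),
$$
$$
\mathrm{Def}=(M_{\mathsf{ca}'}-M_{\mathsf{ca}})+(M_{\mathsf{ba}}-M_{\mathsf{ba}'})_+ .
$$

**Lemma 2 (Symmetric residuals).**

1. For $\mathsf p\in\{\mathsf b,\mathsf c\}$, the $(\mathsf p,j)$ block of $g^*$ is a constant matrix plus a multiple of the identity. The multiple is $\gamma_j+O(q)$ if $\mathsf p$ is the correct family, and $O(q)$ otherwise. The $\mathsf o$ blocks are constant.
2. $E\le\gamma_1+\gamma_2+\gamma_3+q$.
3. Every row and column of $g^*$ has absolute sum at most $2E$. In particular, $\|g^*\|_{\rm op}\le2E$.

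*Proof.* Within the correct family, the label has probability $(1-q_j)e^{m_j}/(e^{m_j}+N-1)$, and every other class has probability $(1-q_j)/(e^{m_j}+N-1)$. A wrong family has total probability at most $q_j$. This gives the first two statements.

For the third, column $x$ has absolute sum $2w_x(1-p^*_{y_xx})\le2E$. The total absolute sum is $2NE$, and rows in one family have equal absolute sums. Each family has at least $N$ rows. ∎

**Lemma 3 (Comparing residuals).** Let $f^*$ be symmetric, let $f$ be arbitrary, and put $J=-\langle f-f^*,g-g^*\rangle$. Then
$$
\sum_{k,x}\big(|g_{kx}|-2|g^*_{kx}|\big)_+\le J,\qquad \|g-g^*\|^2\le\kappa J. \tag{3}
$$
If $|\xi_{kx}|\le\xi_k+\xi'_x\le\frac12$ for all $k,x$, then
$$
\langle f-f^*-\xi,\ g-g^*\rangle\le-\frac J2+8E\Big(\sum_k\xi_k^2+\sum_x\xi_x'^2\Big). \tag{4}
$$

*Proof.* Put $\delta_{kx}=\sqrt{p_{kx}}-\sqrt{p^*_{kx}}$. Since $(s-s')\log(s/s')\ge4(\sqrt s-\sqrt{s'})^2$,
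$$
J=\sum_{k,x}w_x(p_{kx}-p^*_{kx})\log\frac{p_{kx}}{p^*_{kx}}\ge4\sum_{k,x}w_x\delta_{kx}^2 .
$$
For the first part of (3), use $p_{kx}\le2p^*_{kx}+2\delta_{kx}^2$ when $k\neq y_x$, and sum this inequality to treat $k=y_x$. The second part follows from $|p-p^*|\le2|\delta|$.

Next, $p-p^*=2\sqrt{p^*}\,\delta+\delta^2$, and each column of $p-p^*$ sums to zero. Therefore
$$
\Big|\sum_k\xi_{kx}(p_{kx}-p_{kx}^*)\Big|\le\sum_{k\ne y_x}p^*_{kx}(\xi_{kx}-\xi_{y_xx})^2+2\sum_k\delta_{kx}^2 .
$$
The sum over $x$ with weights $w_x$ is at most $2\sum|g^*_{kx}|\xi_{kx}^2+J/2$. Lemma 2(3) now gives (4). ∎

**Lemma 4 (Nonnegative coupling).** Let $X$ have four columns and satisfy $\dot X=XA+\mathcal E$. Suppose $A(\tau)$ is symmetric and entrywise nonnegative, with zero diagonal. Put $|A|=\sum_{i<j}A_{ij}$, so that $\|A\|_{\rm op}\le|A|$.

1. If every entry of $y^\top X(s)$ exceeds $\beta=\|y\|\int_s^\tau\|\mathcal E\|$, then $y^\top X(\tau)\ge y^\top X(s)-\beta>0$ entrywise.
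2. If the columns of $X(0)$ are orthogonal of length $\epsilon$, and $\int_0^\tau\|\mathcal E\|\le\epsilon/20$, then for $s\le\tau$,
$$
\int_s^\tau|A|\le\frac12\sum_{i=1}^4\log\frac{\|X_i(\tau)\|}{\|X_i(s)\|}+3 .
$$

*Proof.* Until some entry of $y^\top X$ vanishes, every entry has derivative at least $-\|y\|\|\mathcal E\|$. This proves the first statement.

For the second, take the unit vector $y=\sum_iX_i(0)/(2\epsilon)$ and put $\psi=y^\top X$. The first statement gives $\psi_i\ge\epsilon/4$. Applying it to $3y-y'$ for every unit vector $y'$ gives $\psi_i\le\|X_i\|\le3\psi_i$. Finally, $\psi_i/\psi_j+\psi_j/\psi_i\ge2$ implies
$$
\frac{d}{d\tau}\sum_i\log\psi_i\ge2|A|-\frac{16\|\mathcal E\|}{\epsilon}.
$$
Integrating proves the claim. ∎

## C. Proofs for Layer-Wise Training

Put $\chi=L^{-C_0/2}$ and $h'=h\rho^2$. Condition 1 gives $h'\le(C_0\kappa N^2)^{-1}$.

### C.1 Properties during Stage-1 training

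**Lemma 5.** At the end of Stage 1, $|\zeta_x|\le\chi/N$ for all training and test prompts. The features $\phi=v/\rho$ satisfy
$$
\phi_{a_i}=\Omega e_{b_i}+O(\chi/\sqrt N),\qquad \phi_{a_i'}=\Omega(e_{b_i}+e_{c_i}/\kappa)+O(\chi/\sqrt N),
$$
$$
\phi_{r_l}=\Omega\beta_l+O(\chi\|\beta_l\|),\qquad
\beta_1=\tfrac\epsilon\rho e_{r_1}+2\cdot\mathbf 1_{\mathsf b},\qquad \beta_2=\tfrac\epsilon\rho e_{r_2}+\mathbf 1_{\mathsf c}/\kappa .
$$

*Proof.* We show by induction that $|f_{kx}|\le1$ and $|\zeta_x|\le\chi/N$ during Stage 1. Suppose this holds before step $t$. Then $\|p_x\|_2\le C/\sqrt d\le C\chi/\sqrt N$ at those steps.

Sum the update (1) for $V$ with $U=U_0$, and use $\epsilon/\rho\le\chi^2/\sqrt N$. This gives the displayed formulas at step $t$, with the label terms multiplied by $t/T_1$. In particular, every column of $V$ has norm at most $C\rho\sqrt N$. Every entry of $U^\top V$ is therefore at most $C\epsilon\rho\sqrt N\le C\chi^2$ in absolute value.

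The scores start at most $N^{-5/4}$ in absolute value. By (2), each moves by at most
$$
\frac{ChT_1}{\mu d}\,n\,\epsilon\rho\sqrt N\le\frac{CN^{3/2}\rho^2}{\mu d}\le\frac{C\chi^4}{N}.
$$
This closes the induction. ∎

Lemmas 1 and 5 give the cosine formula in Proposition 1.

### C.2 The reference trajectory

Put $X_{\mathsf a}=(0,1,0,0)$ and $X_{\mathsf a'}=(0,1,0,1/\kappa)$. Put also $\bar\phi_{\mathsf a}=\Omega\mathbf 1_{\mathsf b}/N$ and $\bar\phi_{\mathsf a'}=\Omega(\mathbf 1_{\mathsf b}+\mathbf 1_{\mathsf c}/\kappa)/N$. Let $\Phi=V(B+B')/\rho$. By Lemma 5, its columns are
$$
\phi_x=\Omega X_{\mathsf e}^{[i]}+\bar\phi_{\mathsf e}+\phi_r+O(\chi/\sqrt N).
$$

Let $P$ be the orthogonal projection onto $S=\mathrm{span}(\phi_{r_1},\phi_{r_2})$. In the orthogonal direct sum of the centered space and $S$, define reference features and an embedding into $\mathbb R^d$ by
$$
\phi_x^*=X_{\mathsf e}^{[i]}\oplus(\phi_r+P\bar\phi_{\mathsf e}),\qquad \mathcal T(y\oplus s)=(I-P)\Omega y+s .
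$$

The vectors $\beta_1,\beta_2$ are orthogonal to each other and to the centered space. By Lemmas 1(2) and 5, the vectors $\phi_{r_l}/\|\beta_l\|$ are orthonormal up to $O(\chi)$. For the same reason, $P\Omega$ has operator norm $O(\chi)$ on the centered space, and its rank is at most two. Lemma 5 also gives $\|(I-P)\bar\phi_{\mathsf e}\|\le C\chi/\sqrt N$. Consequently
$$
\sum_x\|P\Omega X_{\mathsf e}^{[i]}\|^2\le C\chi^2,\qquad \|\Phi-\mathcal T\Phi^*\|\le C\chi . \tag{5}
$$
The basis $\phi_1^\dagger,\phi_2^\dagger$ of $S$ dual to $\phi_{r_1},\phi_{r_2}$ satisfies $\|\phi_1^\dagger\|\le C/\sqrt N$ and $\|\phi_2^\dagger\|\le C\kappa/\sqrt N$.

In Stage 2, put $Q=\rho(U-U_0)$. Then $f=f^0+Q^\top\Phi$, where $f^0$ denotes the logits at time $T_1$, and $Q^+=Q+h'\Phi g^\top$. The reference starts at $Q^*=0$ and follows
$$
f^*=Q^{*\top}\Phi^*,\qquad Q^{*+}=Q^*+h'\Phi^*g^{*\top}.
$$
Both objectives, $F$ and its reference version $F^*$, are convex and $C\kappa N^2$-smooth. Hence both are nonincreasing along their iterations.

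By Lemma 2 and induction, $f^*$ is symmetric. The $i$th column of $Q^*$ in a family $\mathsf p\in\{\mathsf b,\mathsf c\}$ has the form $X_{\mathsf p}^{[i]}\oplus\bar Q_{\mathsf p}$, and the unused columns all equal $0\oplus\bar Q_{\mathsf o}$. Moreover $M_{\mathsf{pe}}=\langle X_{\mathsf p},X_{\mathsf e}\rangle$, and
$$
X_{\mathsf b}^+=X_{\mathsf b}+h'\big(\gamma_1X_{\mathsf a}+\gamma_2X_{\mathsf a'}+O(q)\big),\qquad
X_{\mathsf c}^+=X_{\mathsf c}+h'\big(\gamma_3X_{\mathsf a'}+O(q)\big). \tag{6}
$$

**Lemma 6.** Up to time $N^K$, the columns of $Q^*$ have norm at most $CL$, and
$$
\sum_th'E_t\le CL^2,\qquad \mathrm{Def}\le\frac{\log(1+6N\tau)}{\kappa^2+1}+o(1).
$$

*Proof.* Put $\Lambda=(6K+4)L$. Define a comparator $Q^\circ$ by $X_{\mathsf b}=\Lambda X_{\mathsf a}$, $X_{\mathsf c}=2\Lambda X_{\mathsf a}$, $\bar Q_{\mathsf b}=2\Lambda\phi_1^\dagger$ and $\bar Q_{\mathsf c}=\bar Q_{\mathsf o}=0$.

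Up to $O(\Lambda/N)$, prompts of types 1 and 2 then have correct logit $3\Lambda$ and other logits at most $2\Lambda$. Prompts of type 3 have correct logit $2\Lambda$ and other logits at most $\Lambda$. So $F^*(Q^\circ)\le nd\,e^{-\Lambda/2}\le N^{-K}$, while $\|Q^\circ\|\le C\sqrt NL$.

Convexity and smoothness give
$$
2h'\big(F^*(Q^*_{t+1})-F^*(Q^\circ)\big)\le\|Q_t^*-Q^\circ\|^2-\|Q^*_{t+1}-Q^\circ\|^2 .
$$
Summing yields $\|Q^*\|\le C\sqrt NL$ and $\sum h'F^*\le CNL^2$. Symmetry gives the column bound, and $NE\le F^*$ gives the bound on $\sum h'E$.

We turn to the deficit. If $\kappa>L^2$, then $|M_{\mathsf{pa}}-M_{\mathsf{pa}'}|\le CL/\kappa=o(1)$, which suffices.

Let $\kappa\le L^2$. Put $\Sigma_1=\sum h'\kappa(q_1+q_2)$ and $\Sigma_2=\sum h'q_3$. A row of the $(\mathsf p,j)$ block of $g^*$ sums to $w_jq_j$ for the correct family, and to a number in $[-w_jq_j,0]$ otherwise. Since $\|\bar\phi_{\mathsf e}\|\le C/\sqrt N$,
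$$
\langle\phi_1^\dagger,\bar Q_{\mathsf b}\rangle=\Sigma_1+O\Big(\frac{\Sigma_1+\Sigma_2}{N}\Big),\qquad
\langle\phi_2^\dagger,\bar Q_{\mathsf c}\rangle=\Sigma_2+O\Big(\frac{\kappa(\Sigma_1+\Sigma_2)}{N}\Big).
$$
It follows that $\sum h'q=\Sigma_1+\Sigma_2\le C\kappa L/\sqrt N=o(1)$.

Put $\Lambda_j=\sum h'\gamma_j\ge0$. By (6), up to $o(1)$,
$$
M_{\mathsf{ba}}-M_{\mathsf{ba}'}=-\Lambda_2/\kappa^2,\qquad M_{\mathsf{ca}}=\Lambda_3,\qquad M_{\mathsf{ca}'}=y:=(1+\kappa^{-2})\Lambda_3 .
$$
Each increment of $y$ is at most $\min\{1,3h'Ne^{-y}\}$. Hence each increment of $e^y$ is at most $6h'N$, and $y\le\log(1+6N\tau)$. Finally, $\mathrm{Def}\le y/(\kappa^2+1)+o(1)$. ∎

### C.3 Tracking during Stage-2 training

**Lemma 7.** Put $\Delta=Q-\mathcal TQ^*$. Up to time $N^K$, we have $\|\Delta\|^2+\sum_th'J_t\le L^C\chi^2$.

*Proof.* Write $\hat Q=\mathcal TQ^*$ and $\hat\Phi=\mathcal T\Phi^*$. Then
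$$
\Delta^+=\Delta+h'\Phi(g-g^*)^\top+h'(\Phi-\hat\Phi)g^{*\top}.
$$
Also $\Delta^\top\Phi=f-f^*-\xi$, where
$$
\xi=f^0+\hat Q^\top(\Phi-\hat\Phi)+(\hat Q^\top\hat\Phi-f^*).
$$
By Lemmas 1 and 6, $|\xi_{kx}|\le\xi_k+\xi_x'$ with
$$
\xi_k=2\sum_r|\langle u_{k,0},v_r\rangle|,\qquad
\xi_x'=C\epsilon\rho+L^C\big(\|\phi_x-\hat\phi_x\|+d^{-1/2}+\|P\Omega X_{\mathsf e}^{[i]}\|\big).
$$
Here $\sum\xi_k^2\le C\epsilon^2\rho^2N\le C\chi^4$, and (5) gives $\sum\xi_x'^2\le L^C\chi^2$.

Expand $\|\Delta^+\|^2$. Using (3), (4), (5) and $\|\Phi\|^2\le CN^2$, we obtain
$$
\|\Delta^+\|^2\le\|\Delta\|^2-h'J+h'EL^C(\chi^2+\chi\|\Delta\|)+Ch'^2(\kappa N^2J+\chi^2E^2).
$$
The last term is at most $h'J/2+h'E\chi^2$. Sum over time, using Lemma 6, and write $\Delta_{\max}=\max_t\|\Delta_t\|$. Both $\Delta_{\max}^2$ and $\sum h'J$ are at most $L^C(\chi^2+\chi\Delta_{\max})$, which proves the claim. ∎

The feature of the $i$th entity in family $\mathsf e$ is $\mathcal T(X_{\mathsf e}^{[i]}\oplus0)+O(\chi)$. By Lemmas 1, 6 and 7, its inner product with a column $Q_k$, $k\in\mathsf p$, is $M_{\mathsf{pe}}\mathbb 1[k\text{ has index }i]+o(1)$. The initial logits and the terms involving $\zeta_x$ are $o(1)$, including on test prompts. Therefore
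$$
f([a_i\ r_2])-f([a_i'\ r_2])=(M_{\mathsf{ba}}-M_{\mathsf{ba}'})e_{b_i}+(M_{\mathsf{ca}}-M_{\mathsf{ca}'})e_{c_i}+o(1) \tag{7}
$$
in the maximum norm.

To finish Proposition 1, choose $i$ minimizing $\langle Q_{c_i},\phi_{r_2}\rangle$. Comparing $c_i$ with any other $c_j$ gives $\mathrm{mar}([a_i\ r_2])\le M_{\mathsf{ca}}+o(1)$. The proof of Lemma 6 bounds this by $\frac{\kappa^2}{\kappa^2+1}\log(1+6N\tau)+o(1)$. ∎

## D. Proofs for End-to-End Training

### D.1 The reference trajectory

Let $\theta^*=[U^*\ V^*]$ be a square matrix of size $d+2N+2$. It starts at $\epsilon I$ and follows gradient flow with uniform attention:
$$
f^*=U^{*\top}V^*B,\qquad G=g^*B^\top,\qquad \dot U^*=V^*G^\top,\qquad \dot V^*=U^*G .
$$
The solution exists for all time because $G$ is bounded.

By Lemma 2, the flow preserves the following form of the columns:

- The $i$th member of $\mathsf p\in\{\mathsf a,\mathsf b,\mathsf a',\mathsf c\}$ has column $X_{\mathsf p}^{[i]}+Y_{\mathsf p}/\sqrt N$.
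- An unused label $k$ has column $\epsilon(e_k-\mathbf 1_{\mathsf o}/d_0)+Y_{\mathsf o}/\sqrt{d_0}$.
- A relation $r$ has column $Y_r$.

The seven columns of $Y$ lie in the span of the five indicators and $e_{r_1},e_{r_2}$. They start orthogonal, with length $\epsilon$. The $4\times4$ matrix $X$ starts at $\epsilon I$. The logits are symmetric with $M_{\mathsf{pe}}=\langle X_{\mathsf p},X_{\mathsf e}\rangle$, and
$$
\dot X=X\big(A+O(q)\big),\qquad
A=\begin{pmatrix}0&\gamma_1&0&0\\\gamma_1&0&\gamma_2&0\\0&\gamma_2&0&\gamma_3\\0&0&\gamma_3&0\end{pmatrix}. \tag{8}
$$

The coupling between two columns of $Y$ is the sum of the corresponding block of $G$, divided by the square root of the number of its entries. The couplings are as follows.

- $(\mathsf b,r_1)$ has coupling $\omega_1=\sqrt N\kappa(q_1+q_2)$, and $(\mathsf c,r_2)$ has coupling $\omega_2=\sqrt Nq_3$.
- The couplings of $(\mathsf c,r_1)$ and $(\mathsf b,r_2)$ lie in $[-\omega_1,0]$ and $[-\omega_2,0]$, respectively.
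- All others are $O(\nu\sqrt Nq)$, where $\nu=\sqrt{N/d}+N^{-1/2}$.

Thus $(Y_{\mathsf b},Y_{r_1},-Y_{\mathsf c},-Y_{r_2})$ satisfies the equation of Lemma 4. Its matrix $A'$ has $|A'|\ge\sqrt Nq$, and its error is $O(\nu\sqrt Nq\|Y\|)$. The same decomposition gives
$$
\|G\|_{\rm op}\le|A|+|A'|+C\nu\sqrt Nq. \tag{9}
$$

Put $\Gamma(\tau)=\int_0^\tau\|G\|_{\rm op}$ and $\tau_0=2L/\sqrt N$.

**Lemma 8.** On $[0,N^K]$,
$$
\int\Big(E+\sum_j\gamma_j\Big)\le C\log L,\quad \int q\le\frac{L}{\sqrt N},\quad \|X\|^2\le CL\log L,\quad \|Y\|\le N^{1/4}L^C .
$$
The columns $Y_{\mathsf a},Y_{\mathsf a'},Y_{\mathsf o}$ have norm at most $2\epsilon$. Finally,
$$
e^{\Gamma(N^K)}\le\sqrt NL^C,\qquad e^{\Gamma(N^K)-\Gamma(\tau_0)}\le L^C. \tag{10}
$$

*Proof.* Work on the maximal interval in $[0,N^K]$ on which $\int(\sum_j\gamma_j+\sqrt Nq)\le L^2$.

*Norm bounds.* For a prompt with label $y$, we have $f^*_{yx}-f^*_{kx}\le\log(1/p^*_{kx})$. Also $p\log(1/p)\le CLp+N^{-3K}$. Hence
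$$
\frac d{d\tau}\big((N-1)\|X\|^2+\|Y\|^2\big)=4\langle g^*,f^*\rangle\le CNLE+N^{-K}.
$$
This gives $\|X\|^2\le C+CL\int E\le CL^3$.

The derivative of $\|Y\|^2$ alone is $4\langle g^*,\bar f\rangle$, where $\bar f$ replaces each logit by its family mean. Write this as a sum of gaps between family means, weighted by probabilities. Only classes in wrong families contribute. Each logit is within $\|X\|^2$ of its family mean, so the same estimate gives
$$
\frac d{d\tau}\|Y\|^2\le CNL^3q+N^{-K}.
$$
Thus $\|Y\|^2\le C\sqrt NL^5$.

*Closing the bootstrap.* The integrated error in (8) is at most $L^C/\sqrt N$. The integrated error for $Y$ is at most $\nu N^{1/4}L^C$. By Condition 2, both are below $\epsilon/20$. The second also bounds the movement of $Y_{\mathsf a},Y_{\mathsf a'},Y_{\mathsf o}$. Lemma 4(2) gives
$$
\int|A|\le C\log L,\qquad \int|A'|\le\tfrac12L+C\log L .
$$
These bounds strictly improve the assumed one, so the interval is all of $[0,N^K]$. The four displayed estimates of the lemma follow, and (9) gives the first part of (10).

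*Growth after $\tau_0$.* Since $\int q\le L/\sqrt N$, some $s\le\tau_0$ has $q(s)\le\frac12$. At this time $\|X\|\le C$ by (8), and all unused logits are $o(1)$. The correct family has at least as much probability as $\mathsf o$. Its mean logit is therefore at least $\log(d_0/N)-C\ge2$.

The entities contribute $o(1)$ to these means. So $\langle Y_{\mathsf b},Y_{r_1}\rangle$ and $\langle Y_{\mathsf c},Y_{r_2}\rangle$ are at least $\sqrt N$. All four columns thus have norm at least $N^{1/4}L^{-C}$ at time $s$. Applying Lemma 4(2) from $s$ gives $\int_s^{N^K}|A'|\le C\log L$, which proves the second part of (10). ∎

### D.2 Feature resemblance and the margin deficit

**Lemma 9.** On $[0,N^K]$ we have $\mathrm{Def}\le(\frac12+o(1))L$. On $[L,N^K]$ we have $\cos(X_{\mathsf a},X_{\mathsf a'})=1-o(1)$.

*Proof.* Put $\iota=N^{-1/3}$. The integrated error in (8), even when multiplied by $L^C$, is at most $\iota$.

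*Step 1: alignment.* Let $A_0$ be the matrix $A$ with $(\gamma_1,\gamma_2,\gamma_3)=(\kappa,\kappa,1)$. Its eigenvalues are $\pm\varsigma_1,\pm\varsigma_2$ with $\varsigma_1>\varsigma_2>0$. Its top unit eigenvector $\pi$ is positive. Since $\kappa\in[1,K]$, the spectral gap and the entries of $\pi$ are bounded below.

Define $\tau_1=O(\log L)$ by $\epsilon e^{\varsigma_1\tau_1}=L^{1/4}$. While $\|X\|^2\le L/2$, we have $A=A_0+O(N^{-1/2})$. Variation of constants then gives $X=\epsilon e^{\tau A_0}+O(L^C/\sqrt N)$ for $\tau\le\tau_1$. So $\|X\|^2=O(\sqrt L)$ throughout $[0,\tau_1]$, and the deficit bound holds there.

For a unit vector $y\perp\pi$, we have $\|y^\top X(\tau_1)\|\le CL^{\varsigma_2/(4\varsigma_1)}$. Choose $\vartheta=L^{-c_0}$ with a sufficiently small constant $c_0\in(0,1/4)$. Then every entry of $(\vartheta\pi-y)^\top X(\tau_1)$ is at least one. By Lemma 4(1), these entries remain positive.

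For the rest of the proof, write $(a,b,a',c)=\pi^\top X$ for four scalars. After $\tau_1$ they are at least one, and they are nondecreasing up to $\iota$. We have shown that the component of each column orthogonal to $\pi$ is at most $\vartheta$ times its component along $\pi$. This proves the cosine claim.

It also shows that each $M_{\mathsf{pe}}$ equals the product of the corresponding scalars up to a factor $1\pm\vartheta^2$. The additive error is at most $\Upsilon=C\vartheta^2L\log L$, where $\sqrt L\le\Upsilon=o(L)$.

*Step 2: two orderings.* Up to the integrable errors,
$$
\dot a=\gamma_1b,\qquad \dot b=\gamma_1a+\gamma_2a',\qquad \dot a'=\gamma_2b+\gamma_3c,\qquad \dot c=\gamma_3a' .
$$
Both $D:=b^2-a^2$ and $a'^2-c^2$ have derivative $2\gamma_2ba'$, up to these errors. The eigenvector equations give
$$
\pi_{\mathsf b}^2-\pi_{\mathsf a}^2=\pi_{\mathsf a'}^2-\pi_{\mathsf c}^2=\kappa\pi_{\mathsf b}\pi_{\mathsf a'}/\varsigma_1>0 .
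$$
Hence $D\ge1$ and $a'^2-c^2=D+O(\iota)$ after $\tau_1$.

The eigenvector equations also give $\pi_{\mathsf a}<\pi_{\mathsf a'}$ and $\pi_{\mathsf a'}/\pi_{\mathsf c}=\varsigma_1\ge\pi_{\mathsf b}/\pi_{\mathsf a}$. Together with the last display, the latter implies $\pi_{\mathsf c}\le\pi_{\mathsf a}$.

Whenever $\log(a/a')\ge3\vartheta^2$, we have $m_1\ge m_2$, and so $\gamma_1\le\gamma_2$. The drift of $\log(a/a')$ is then at most $\gamma_1b/a-\gamma_2b/a'\le0$.

Whenever $\log(c/a)\ge3\vartheta^2$, the identity $a'^2-c^2=D+O(\iota)$ gives $a'\ge b$ and $a'/c\le b/a$. Thus $m_3\ge m_1$, and $\gamma_3\le\gamma_1$ because $\kappa\ge1$. The drift of $\log(c/a)$ is then $\gamma_3a'/c-\gamma_1b/a\le0$.

Both logarithms start below $3\vartheta^2$, so they stay below $3\vartheta^2+O(\iota)$. Consequently $M_{\mathsf{ba}}-M_{\mathsf{ba}'}\le o(L)$, and
$$
M_{\mathsf{ca}'}-M_{\mathsf{ca}}\le ca'-c^2+o(L)\le\tfrac12(a'^2-c^2)+o(L)=\tfrac12D+o(L).
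$$

*Step 3: bounding $D$.* We have $b^2\ge ba+D/2$ and $a'^2\ge ca'+D/2-O(\iota)$. Therefore
$$
ba'\ge\min(b^2,a'^2)\ge\max\big\{D,\ \min(ba,ca')+D/2\big\}-1. \tag{11}
$$
Consider a time $\tau$ at which $D\ge L+3\Upsilon$. By (11), $m_2\ge L+\Upsilon$, so $\gamma_2\le\kappa e^{-\Upsilon}$.

Suppose in addition that $\tau\ge L^2$. By Lemma 8, some $s\in[\tau/2,\tau]$ has $\gamma_1+\gamma_3\le2L/\tau$. At time $s$, both $m_1$ and $m_3$ are at least $\log(N\tau/(4L))$. Near-monotonicity of the scalars and (11) give $m_2(\tau)\ge\log(N\tau)+L/2-o(L)$. Hence $\gamma_2\le N^{-1/3}/\tau$.

The total growth of $D$ while it exceeds $L+3\Upsilon$ is therefore at most
$$
CL^2\big(L^2e^{-\Upsilon}+N^{-1/3}L\big)+O(\iota)=o(1).
$$
So $D\le(1+o(1))L$, which proves the deficit bound. ∎

### D.3 Tracking the reference trajectory

Put $\hat\theta=[\hat U\ \hat V]=\Omega\theta^*$ and $\Delta_t=\theta_t-\hat\theta(ht)$, so that $\Delta_0=0$. The matrix $\hat\theta$ solves the same linear equation as $\theta^*$. Put $R=1+\|\theta^*\|_{\rm op}$. By that equation and Lemma 8,
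$$
R\le\min\{Ce^{\Gamma},\ N^{1/4}L^C\}.
$$
Lemmas 1 and 8 give three further facts. Label and entity columns of $\hat\theta$ have norm at most $L^C$. All entries of $\hat U^\top\hat V$ are at most $L^C$ in absolute value. All entries of $\hat U^\top\hat VB-f^*$ are at most $L^CR/\sqrt d$ in absolute value.

**Lemma 10.** For $ht\le N^K$,
$$
\|\Delta_t\|^2+\sum_{s<t}hJ_s\le L^{-C_0/2}. \tag{12}
$$
Moreover, $|\zeta_x|\le N^{-1/2}$ for all training and test prompts, and $F$ is nonincreasing.

*Proof.* We argue by induction, assuming (12) up to step $t$. The functions $E$, $R$ and $\|G\|_{\rm op}$ are bounded by $N^C$ and are $N^C$-Lipschitz. Since $h\le N^{-C_0}$, the Riemann sums below may be replaced by integrals, with an error of $N^{C-C_0}$.

*Step 1: attention.* By (12), every column $v$ of $V$ satisfies
$$
|\langle u_k,v\rangle|\le L^C\big(1+N^{1/4}\|\Delta u_k\|\big).
$$
Lemma 2(3) and (3) give
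$$
\|g_x\|_1\le4E+J,\qquad \sum_{k,x}|g_{kx}|\le4NE+J,\qquad \sum_{k,x}|g_{kx}|\,\|\Delta u_k\|\le C\sqrt NE+J .
$$
The scores start at most $N^{-3/2}$ in absolute value. Summing (2) gives
$$
|z_x|\le N^{-5/4},\qquad |z_r|\le N^{-3/2}+\frac{L^C}{\mu d}\Big(N\int_0^\tau E+N^{1/4}\Big).
$$
Since $E\le C$, it follows that $|z_x|+|z_r|\le\bar\zeta$, where
$$
\bar\zeta=N^{-1}\ \text{ for }\tau\le\tau_0,\qquad \bar\zeta=L^{C-C_0}N^{-1/2}\ \text{ for }\tau>\tau_0 .
$$
In addition, $\zeta_x=-\tanh(z_r/2)+O(N^{-5/4})$.

*Step 2: one update.* Put $H=\Delta_U^\top V+U^\top\Delta_V=U^\top V-\hat U^\top\hat V+\Delta_U^\top\Delta_V$. Use (1) and a Taylor expansion of $\hat\theta$ to obtain
$$
\frac{\|\Delta^+\|^2-\|\Delta\|^2}{2h}\le\langle H(B+B'),g-g^*\rangle+\langle HB',g^*\rangle+2\langle\Delta_U^\top\Delta_V,G\rangle+hN^C. \tag{13}
$$
The third term is at most $\|G\|_{\rm op}\|\Delta\|^2$.

For the first term, $H(B+B')=f-f^*-\xi$ with
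$$
\xi=(\hat U^\top\hat VB-f^*)+\hat U^\top\hat VB'-\Delta_U^\top\Delta_V(B+B').
$$
Apply (4) with $\xi_k=2\|\Delta\|\|\Delta u_k\|$ and $\xi'_x=L^C(R/\sqrt d+\bar\zeta)$. The first term is at most
$$
-J/2+CE\|\Delta\|^2+L^CNE\big(R^2/d+\bar\zeta^2\big).
$$

The second term equals $\sum_x\zeta_x\langle H_{\cdot a}-H_{\cdot r},g^*_x\rangle$. For an entity $a$, we have $|H_{ka}|\le L^C(\|\Delta u_k\|+\|\Delta v_a\|)$. By Lemma 2(3), the entity part is at most $L^C\bar\zeta\sqrt NE\|\Delta\|$.

For a relation $r$, we have $\|H_{\cdot r}\|\le CR\|\Delta\|$. Since $\sum_{x\ni r}g_x^*$ is a column of $G$, Step 1 gives
$$
\Big\|\sum_{x\ni r}\zeta_xg_x^*\Big\|\le\bar\zeta\|G\|_{\rm op}+CN^{-3/4}E .
$$
Substitute these bounds in (13) and apply Young's inequality. The result is
$$
\|\Delta^+\|^2+hJ\le\Big(1+h\big[2(1+L^{-1})\|G\|_{\rm op}+CE\big]\Big)\|\Delta\|^2+hL^C\mathcal S+h^2N^C,
$$
$$
\mathcal S=\frac{NER^2}{d}+NE\bar\zeta^2+R^2\bar\zeta^2\|G\|_{\rm op}+\frac{ER^2}{N^{3/2}} .
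$$

*Step 3: summation.* By Lemma 8, a term introduced at time $s$ is amplified by at most $\mathcal G(s)=L^Ce^{2(\Gamma(N^K)-\Gamma(s))}$. By (10) and $R\le Ce^\Gamma$, we always have $\mathcal G\le\mathcal GR^2\le NL^C$. After $\tau_0$ we have $\mathcal G\le L^C$.

Split the first two terms of $\mathcal S$ at $\tau_0$. Up to factors $L^C$, the four terms of $\int\mathcal G\mathcal S$ are bounded by
$$
\frac{N^2\tau_0+N^{3/2}}{d},\qquad \tau_0+L^{-2C_0},\qquad L^{-2C_0},\qquad N^{-1/2}.
$$
The left side of (12) at step $t+1$ is therefore at most $L^{C-C_0}\le L^{-C_0/2}$. This closes the induction.

Along every update segment, $\|\theta\|\le N^C$. The Hessian of $F$ in $\theta$ and the scores thus has norm at most $N^C$ there. Both step sizes are at most $N^{-C_0}$, so $F$ is nonincreasing. ∎

Let $v$ be the column of the $i$th entity in family $\mathsf e$. By Lemmas 1, 8 and 10, $\langle u_k,v\rangle=M_{\mathsf{pe}}\mathbb 1[k\text{ has index }i]+o(1)$ for $k\in\mathsf p$. Attention changes any logit by at most $N^{-1/2}N^{1/4}L^C=o(1)$. Hence (7) also holds for end-to-end training.

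Likewise, the Gram matrix of $v_{a_i},v_{a_i'}$ equals that of $X_{\mathsf a},X_{\mathsf a'}$ up to $o(1)$. These columns have norm at least one after $\tau_1$. Lemma 9 and (7) now prove Proposition 2. ∎

## E. Proof of the Success Rate Bounds

We treat Theorems 1 and 2 together. Let $\hbar$ be the step in $\tau$, namely $h'$ or $h$. By Lemmas 6 and 7, or Lemmas 8 and 10, there is a constant $C_1$ with
$$
\sum_t\hbar(E_t+J_t)\le L^{C_1}
$$
up to time $N^K$. By (7),
$$
\mathrm{mar}([a_i\ r_2])\ge\mathrm{mar}([a_i'\ r_2])-\mathrm{Def}-o(1). \tag{14}
$$

Take an iterate with $4L^{C_1}\le\tau\le N^K$. Some earlier iterate $s$ has $E_s+J_s\le L^{C_1}/\tau$. By (3), every training prompt then satisfies
$$
w_x(1-p_{y_xx})\le2E_s+J_s\le2L^{C_1}/\tau\le\tfrac12 .
$$
Its cross-entropy $\ell_x$ therefore obeys $w_x\ell_x\le4L^{C_1}/\tau$ at iterate $s$. Since $F$ is nonincreasing, $F\le12NL^{C_1}/\tau$ both at iterate $s$ and at time $\tau$. This gives $\mathcal L\le L^C/(\kappa\tau)$.

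If $\ell_x\le1$, then $e^{-\mathrm{mar}(x)}\le e^{\ell_x}-1\le2\ell_x$. So every training margin at iterate $s$ is at least $\log\tau-C\log L$. By Lemma 6 or Lemma 9, the deficit there is at most
$$
\tfrac12\log(1+6N\tau)+o(1)\qquad\text{or}\qquad\big(\tfrac12+o(1)\big)L .
$$
Choose $\tau$ within one step of $NL^{C_2}$, for a sufficiently large constant $C_2$. At iterate $s$, the right side of (14) is then positive for every $i$, and $\mathcal L\le0.01/(\kappa N)$. This proves the first conclusion of both theorems.

For every iterate with $12NL^{C_1}\le\tau\le N^K$, we have $\ell_x\le F\le1$. Every training margin is thus at least $\log(\tau/N)-C\log L$. Substituting this and the deficit bound of Lemma 6 or Lemma 9 into (14) proves the second conclusion of Theorem 1 or Theorem 2, respectively. ∎
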